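\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Ima}{Im}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spa}{span}

\newcommand{\K}{\mathcal K}
\newcommand{\Kh}{\hat{\mathcal K}}
\newcommand{\C}{\mathcal C}
\newcommand{\LL}{\mathbb L}
\newcommand{\sym}{\mathbb S}
\newcommand{\R}{\mathbb R}
\newcommand{\Y}{\mathbb Y}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\numberwithin{equation}{section}

\begin{document}

\title{Sharp orders of semi-smoothness for generalized simplicial cones of small rank or nullity}
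\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A generalized simplicial cone is the image $M\K$ of a symmetric cone $\K$ under a linear mapping $M$. The projection onto it is strongly semi-smooth when $M$ is injective, whereas for general $M$ its order of semi-smoothness can be arbitrarily small. We determine which bounds on the nullity or the rank of $M$ guarantee an order that does not depend on $\K$. If the kernel of $M$ is a line, the projection is semi-smooth of order $1/5$. This exponent is best possible, already for a product of two three-dimensional second-order cones. If the kernel is a plane, no positive order can be guaranteed. If $M$ has rank at most three, the projection is strongly semi-smooth, and for rank four again no positive order can be guaranteed. The same exponents govern the local error estimate of the semi-smooth Newton method for problems constrained by these cones.
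\end{abstract}

\section{Introduction}\label{sec:intro}

We are concerned with the projection that underlies Newton-type methods for the conic problem
\begin{equation}\label{ncp}
\begin{array}{cl}
\min & f(x)\\
\text{s.t.} & g(x)\in M\K,
\end{array}
\end{equation}
where $f$ and $g$ are smooth, $\K\subset\Z$ is a symmetric cone, and $M:\Z\to\Y$ is a linear mapping between finite-dimensional inner product spaces. Armijo, Bello-Cruz and Haeser \cite{ABH} call $M\K$ a \emph{generalized simplicial cone}. They express the KKT conditions of \eqref{ncp} through the projection $\Pi_{M\K}$ and solve the resulting equations by a semi-smooth Newton method. The local analysis of such a method rests on the order of semi-smoothness of the projection: order $p$ gives convergence with Q-order $1+p$ \cite{QS}.

Order one, also called strong semi-smoothness, is known in several situations. Sun and Sun proved it for the semidefinite cone \cite{SS02} and then for all symmetric cones \cite{SS08}. It passes to $M\K$ when $M$ is injective \cite{ABH,CMS}. For other mappings, the dual of $M\K$ is essentially the slice $\K\cap\Ker(M)^\perp$, which is cut out by $\dim\Ker(M)$ equations and lies in a space of dimension $\rank(M)$. Wang and Xiu \cite{WX} obtained strong semi-smoothness for slices of a single second-order cone. For slices of the semidefinite cone it holds wherever constraint nondegeneracy does \cite{MSZ,Sun06}; see \cite{IJTW} for the effect of degeneracy on computing these projections. Without nondegeneracy, the theorem of Bolte, Daniilidis and Lewis \cite{BDL} on semialgebraic mappings provides some positive order at each point, but not its value.

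Strong semi-smoothness is stated for every $M$ in \cite[Thm.~2.11]{ABH}. In this generality the statement fails, as follows by duality from the work of Chen, Ma and Sun \cite{CMS}. By repeated squaring, they construct slices of $\sym^{4n-2}_+$ of dimension $2n+1$ whose projections have order at most $1/(2^n-1)$. In their examples both the rank and the nullity of $M$ tend to infinity, and they ask how the order depends on the size of the semidefinite cone. The parametrization $M\K$ suggests a different question, which to our knowledge has not been raised: \emph{which bounds on the nullity or the rank of $M$ guarantee an order of semi-smoothness, however large $\K$ is?}

We answer this question completely. The table gives, under each hypothesis on $M$, the largest $p\le1$ that is valid for all symmetric cones and all such mappings.

\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|l|c|l|}\hline
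Hypothesis on $M$ & Best order & Reference\\\hline
$\Ker(M)=\{0\}$ & $1$ & known \cite{SS08,CMS,ABH}\\
$\Ker(M)$ is spanned by one invertible element & $1/4$ & Theorem~\ref{thm:main}, Proposition~\ref{prop:sharp}\\
$\dim\Ker(M)=1$ & $1/5$ & Theorem~\ref{thm:main}, Proposition~\ref{prop:sharp}\\
$\dim\Ker(M)=2$ & none & Theorem~\ref{thm:null2}\\\hline
$\rank(M)\le3$ & $1$ & Theorem~\ref{thm:rank3}\\
$\rank(M)=4$ & none & Theorem~\ref{thm:rank4}\\\hline
\end{tabular}
\end{center}

The main result is the order $1/5$, which requires neither nondegeneracy nor strict complementarity. The exponent comes from two competing estimates. When the point to be projected moves by $t$, the multiplier of the single linear equation may move by $\lambda\gg t$. We show that the linearization error is bounded by a multiple of
\[
t^{5/4}+\min\bigl\{\lambda^2,\ (t^3/\lambda)^{1/2}\bigr\},
\]
which is largest for $\lambda=t^{3/5}$. The two negative results strengthen the theorem of \cite{CMS}, since either the number of equations or the dimension stays fixed at its smallest possible value. They come from boundary sheets that touch to high order, rather than from repeated squaring.

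Section~\ref{sec:prelim} collects criteria for semi-smoothness and the facts on Jordan algebras that we need. Sections~\ref{sec:one} and~\ref{sec:two} treat nullity one and two, and Section~\ref{sec:rank} treats small rank. Section~\ref{sec:newton} draws the consequences for the semi-smooth Newton method.

\section{Preliminaries}\label{sec:prelim}

We use the notation of \cite{ABH}. Thus $\sym^n_+\subset\sym^n$ is the positive semidefinite cone, $\LL^n$ is the second-order cone, $\C^*$ is the dual of a cone $\C$, and $\partial_C$ is the Clarke generalized Jacobian. We write $\alpha\lesssim\beta$ for $\alpha=O(\beta)$, $\alpha\asymp\beta$ for $\alpha\lesssim\beta\lesssim\alpha$, and $\alpha\sim\beta$ for $\alpha/\beta\to1$.

Let $p\in(0,1]$. A Lipschitz mapping $\Phi$ is \emph{$p$-order semi-smooth} at $\bar z$ if
\[
\Phi(z)-\Phi(\bar z)-V(z-\bar z)=O(\|z-\bar z\|^{1+p})\qquad\text{as } z\to\bar z,
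\]
uniformly in $V\in\partial_C\Phi(z)$. It is $p$-order semi-smooth if this holds at every $\bar z$. Directional differentiability, which is often part of the definition, is automatic for the semialgebraic Lipschitz mappings studied here.

Let $\C$ be a closed convex cone. Both $\Pi_\C$ and $\Id-\Pi_\C$ are nonexpansive. Moreau's identity $\Pi_{\C^*}(z)=z+\Pi_\C(-z)$ shows that $\Pi_\C$ and $\Pi_{\C^*}$ have the same orders of semi-smoothness. By \cite[Thm.~2.4]{ABH}, each $V\in\partial_C\Pi_\C(z)$ is self-adjoint and satisfies $0\preceq V\preceq\Id$ and $Vz=\Pi_\C(z)$. Consequently,
\begin{equation}\label{error}
\Pi_\C(z)-\Pi_\C(\bar z)-V(z-\bar z)=V\bar z-\Pi_\C(\bar z).
\end{equation}

\begin{lemma}[Criteria for $p$-order semi-smoothness]\label{lem:criteria}
Let $\bar x=\Pi_\C(\bar z)$ and $\psi(z):=\ip{\bar z}{\Pi_\C(z)}-\ip{\bar x}{z}$. The following are equivalent:
\begin{enumerate}
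\item $\Pi_\C$ is $p$-order semi-smooth at $\bar z$.
\item $\Pi_\C'(z)\bar z-\bar x=O(\|z-\bar z\|^{1+p})$ as $z\to\bar z$ outside some null set.
\item The Lipschitz constant of $\psi$ on the ball $B(\bar z,t)$ is $O(t^{1+p})$ as $t\downarrow0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\nabla\psi(z)=\Pi_\C'(z)\bar z-\bar x$ wherever $\Pi_\C$ is differentiable. Item 1 implies item 2 by \eqref{error}. Item 2 implies item 3 because the Lipschitz constant of $\psi$ on a ball is the essential supremum of $\|\nabla\psi\|$. Item 3 gives the bound of item 2 at every point of differentiability, and item 1 follows by taking limits and convex combinations.
\end{proof}

All our counterexamples violate one of the next two conditions. The first is standard. The second, for a single normal vector, is the test used in \cite{CMS}; we will apply it to differences of nearly parallel normals.

\begin{lemma}[Two necessary conditions]\label{lem:tests}
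Let $\Pi_\C$ be $p$-order semi-smooth at $\bar z$.
\begin{enumerate}
\item For each $h$ there is $d$ such that $\Pi_\C(\bar z+th)=\Pi_\C(\bar z)+td+O(t^{1+p})$ as $t\downarrow0$.
\item If $\bar z\in\C$, then $|\ip{\bar z}{v}|\lesssim\|v\|\,\|x-\bar z\|^{1+p}$, uniformly for $x\in\C$ near $\bar z$ and $v\in\spa(\C^*\cap x^\perp)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The curve $\phi(t):=\Pi_\C(\bar z+th)-\Pi_\C(\bar z)$ is Lipschitz, and $\phi'(t)\in\partial_C\Pi_\C(\bar z+th)h$ for almost every $t$ by the mean value theorem \cite[Prop.~2.6.5]{Clarke}. Hence $(\phi(t)/t)'=O(t^{p-1})$, and integration gives item 1.

For item 2, we may assume $x\ne\bar z$. Write $v=s_1-s_2$ with $s_1,s_2\in\C^*\cap x^\perp$. For $\varepsilon>0$ we have $\Pi_\C(x-\varepsilon s_k)=x$, so that $\psi(x-\varepsilon s_k)=\varepsilon\ip{\bar z}{s_k}$. Take $\varepsilon$ small and apply Lemma~\ref{lem:criteria}(3) with $t=2\|x-\bar z\|$.
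\end{proof}

\subsection{Symmetric cones and Jordan algebras}

The following facts can be found in \cite{FK}. A symmetric cone $\K\subset\Z$ is the cone of squares of a Euclidean Jordan algebra with product $\circ$ and unit $e$. The set $M\K$ does not depend on the inner product of $\Z$, so we take $\ip uv=\operatorname{tr}(u\circ v)$. The operators $L_uv:=u\circ v$ are self-adjoint, and they are positive semidefinite for $u\in\K$. Primitive idempotents have norm one. For orthogonal idempotents $c,c'$, put
\[
\Z(c,c):=\{u:c\circ u=u\},\qquad \Z(c,c'):=\{u:c\circ u=c'\circ u=u/2\}.
\]
Each $\Z(c,c)$ is a subalgebra, and the faces of $\K$ are the cones of squares of these subalgebras. A family of orthogonal idempotents with sum $e$ splits $\Z$ into the orthogonal sum of such spaces. Within this splitting, $\Z(c,c)\circ\Z(c,c')\subset\Z(c,c')$, and two spaces with no idempotent in common have product zero.

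Every $w\in\Z$ has a spectral decomposition $w=\sum_iw_ic_i$ in a Jordan frame $\{c_i\}$. Its \emph{support} is the idempotent $\sum_{w_i\ne0}c_i$, and $w$ is \emph{invertible} if its support is $e$. The decreasingly ordered eigenvalues are nonexpansive functions of $w$ \cite{Baes}. Given a frame, $u_{ij}=u_{ji}$ denotes the component of $u$ in $\Z_{ij}:=\Z(c_i,c_j)$. For an index set $J$, we let $u_J$ be the component of $u$ in the subalgebra $\Z_J:=\sum_{i,j\in J}\Z_{ij}$. The operator $L_w$ acts on $\Z_{ij}$ as the scalar $(w_i+w_j)/2$.

\begin{theorem}[Projection onto a symmetric cone; \cite{SS08}]\label{thm:SS}
The projection $\Pi_\K$ is strongly semi-smooth. If $w=\sum_iw_ic_i$, then $\Pi_\K(w)=\sum_ix_ic_i$ with $x_i=\max\{w_i,0\}$. If $w$ is invertible, then $\Pi_\K$ is continuously differentiable near $w$, and $\Pi_\K'(w)$ acts on $\Z_{ij}$ as the scalar
\begin{equation}\label{omega}
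\omega_{ij}=\frac{x_i+x_j}{|w_i|+|w_j|}.
\end{equation}
\end{theorem}

For $y\in\K$ we define the seminorm
\[
[u]_y:=\ip{u^2}{y}^{1/2}=\ip{u}{L_yu}^{1/2}.
\]
If $\Z=\sym^n$ and $y=\xi\xi^T$, this is $\|u\xi\|$. Given a frame, we abbreviate $[u]_{c_i}$ to $[u]_i$, so that
\[
[u]_i^2=\|u_{ii}\|^2+\tfrac12\textstyle\sum_{j\ne i}\|u_{ij}\|^2\le\|u\|^2 .
\]

\begin{lemma}[Cauchy--Schwarz inequalities]\label{lem:CS}
Let $y\in\K$.
\begin{enumerate}
\item $|\ip{u\circ v}{y}|\le[u]_y[v]_y$ for all $u,v\in\Z$.
\item If the idempotents $c,c'$ are equal or orthogonal and $u\in\Z(c,c')$, then $|\ip uy|\le2\|u\|[c]_y[c']_y$. Equivalently, the component of $y$ in $\Z(c,c')$ has norm at most $2\ip cy^{1/2}\ip{c'}y^{1/2}$.
\item If $u$ has support $c$, then $[u]_y\asymp[c]_y$. Moreover, $\|u_{ij}\|\lesssim[u]_i[u]_j$ for all $i,j$ and every frame. The constants depend only on $u$.
\end{enumerate}
\end{lemma}

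\begin{proof}
Item 1 holds because $L_y\succeq0$. In item 2, if $c=c'$, pair $y$ with $\|u\|c\pm u\in\K$. Otherwise $\|u\|(c+c')\pm u\in\K$. For $\tau>0$, the quadratic representation of $\tau c+\tau^{-1}c'$ maps $\K$ into itself, whence $\|u\|(\tau^2c+\tau^{-2}c')\pm u\in\K$. Pair this with $y$ and minimize over $\tau$.

The first claim of item 3 follows from the spectral decomposition of $u$. For the second, write $u=u^+-u^-$ with $u^\pm=\Pi_\K(\pm u)$. Then $\ip{u^\pm}{c_i}\le\|u\|\ip{c}{c_i}\lesssim[u]_i^2$, and item 2 applies with $y=u^\pm$.
\end{proof}

\subsection{Generalized simplicial cones and slices}

We denote by $\Kh$ the closure of $M\K$, so that the positive results need no closedness assumption. In all our counterexamples $\Ker(M)\cap\K=\{0\}$, which implies that $M\K$ is closed \cite[Thm.~9.1]{Rock}.

\begin{lemma}[Linear invariance; {\cite[Lem.~2.2]{CMS}}]\label{lem:inv}
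Let $\C$ be a closed convex cone and let $A$ be an injective linear mapping. Then $\Pi_{A\C}$ is $p$-order semi-smooth if and only if $\Pi_\C$ is.
\end{lemma}

\begin{proof}
We include a short argument for cones. Since $\Pi_{A\C}$ factors through the orthogonal projection onto $\Ima(A)$, we may assume that $A$ is invertible. Let $B:=(A^*)^{-1}$ and $\Phi:=A\Pi_\C+B(\Id-\Pi_\C)$. By Moreau's decomposition, $\Pi_{A\C}(\Phi(z))=A\Pi_\C(z)$, and $\Phi$ has an inverse of the same form. Thus $\Phi$ is bi-Lipschitz. Let $R$ be the error \eqref{error} of $\Pi_\C$ for the pair $z,\bar z$. For almost every $z$, the chain rule shows that the error of $\Pi_{A\C}$ for the pair $\Phi(z),\Phi(\bar z)$ equals $AR-\Pi_{A\C}'(\Phi(z))(A-B)R$. Lemma~\ref{lem:criteria} gives one implication, and the other follows by symmetry.
\end{proof}

\begin{proposition}[Reduction to a slice]\label{prop:slice}
The projection $\Pi_{\Kh}$ is $p$-order semi-smooth if and only if the projection onto $\K\cap\Ker(M)^\perp$ is.
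\end{proposition}

\begin{proof}
By Lemma~\ref{lem:inv} we may replace $\Y$ by $\Ima(M)$. Then $M^*$ is injective and maps $\Kh^*=\{y:M^*y\in\K\}$ onto $\K\cap\Ker(M)^\perp$. Apply Moreau's identity and Lemma~\ref{lem:inv}.
\end{proof}

\section{Mappings of Nullity One}\label{sec:one}

In this section $\Ker(M)=\R a$ with $a\ne0$, and $\C:=\K\cap a^\perp$. We call $a$ \emph{indefinite} if neither $a$ nor $-a$ belongs to $\K$. In that case $a^\perp$ meets $\inte(\K)$, so the normal cone of $\C$ at $x$ is $N(x)=\R a-(\K\cap x^\perp)$. It follows that $x=\Pi_\C(z)$ if and only if
\begin{equation}\label{multiplier}
x=\Pi_\K(z+\lambda a)\quad\text{and}\quad\ip ax=0\qquad\text{for some }\lambda\in\R .
\end{equation}

\subsection{The Jacobian of the projection}

The first part of the next lemma is a form of generic strict complementarity; compare \cite{DL}.

\begin{lemma}[Jacobian at almost every point]\label{lem:jac}
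Let $a$ be indefinite. For almost every $z$, the multiplier in \eqref{multiplier} can be chosen so that $w:=z+\lambda a$ is invertible and $T:=\Pi_\C'(z)$ is given by
\begin{equation}\label{T}
Tu=Vu-\beta^{-2}\ip{Va}{u}\,Va,\qquad V:=\Pi_\K'(w),\qquad\beta:=\ip{a}{Va}^{1/2}.
\end{equation}
If $\beta=0$, then $Va=0$, and terms divided by $\beta$ are read as zero, here and below.
\end{lemma}

\begin{proof}
We use standard properties of semialgebraic sets \cite{BCR}. Let $\C_k:=\{x\in\C:\dim N(x)=k\}$. The mapping $(x,v)\mapsto x+v$ is injective on $\{(x,v):x\in\C_k,\ v\in N(x)\}$, so $\dim\C_k+k\le\dim\Z$. The pairs with $v\notin\ri N(x)$ therefore form a set of dimension less than $\dim\Z$. Hence, for $z$ outside a semialgebraic null set, $x=\Pi_\C(z)$ satisfies
\[
z-x\in\ri N(x)=\R a-\ri(\K\cap x^\perp).
\]
This means that $z+\lambda a=x-s$ for some $\lambda$ and some $s\in\ri(\K\cap x^\perp)$. The supports of $x$ and $s$ add up to $e$, so $x-s$ is invertible.

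A semialgebraic choice $\lambda(z)$ of such a multiplier is differentiable on an open set of full measure. Differentiating \eqref{multiplier} there gives $Tu=Vu+\ip{\nabla\lambda}{u}Va$ and $\ip{a}{Tu}=0$, which is \eqref{T}.
\end{proof}

Put $\|u\|_V:=\ip u{Vu}^{1/2}$, so that $\|u\|_V^2=\sum_{i\le j}\omega_{ij}\|u_{ij}\|^2$ in a frame of $w$. From \eqref{T} and $0\preceq T\preceq V\preceq\Id$ we obtain
\begin{equation}\label{Tprop}
Ta=0,\qquad\|Tu\|\le\|u\|_V\le\|u\|,\qquad\|Va\|\le\beta .
\end{equation}

\subsection{The order of semi-smoothness}

\begin{theorem}[Semi-smoothness for nullity one]\label{thm:main}
Let $\K$ be a symmetric cone and let $\Ker(M)=\R a$. Then $\Pi_{\Kh}$ is $\frac15$-order semi-smooth. If $a$ is invertible, then $\Pi_{\Kh}$ is $\frac14$-order semi-smooth.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:slice} it is enough to consider $\Pi_\C$. If $a$ or $-a$ lies in $\K$, then $\C$ is a face of $\K$, and Theorem~\ref{thm:SS} and Lemma~\ref{lem:inv} give order one. So let $a$ be indefinite.

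Fix $\bar z$ and let $\bar x:=\Pi_\C(\bar z)$. For $z\neq\bar z$ as in Lemma~\ref{lem:jac}, put
\[
t:=\|z-\bar z\|,\qquad x:=\Pi_\C(z),\qquad s:=x-w\in\K,\qquad R:=T\bar z-\bar x .
\]
By Lemma~\ref{lem:criteria}, it suffices to show that every sequence of such points tending to $\bar z$ has a subsequence along which $\|R\|\lesssim t^{6/5}$, respectively $\|R\|\lesssim t^{5/4}$. We omit the index of the sequence. All estimates are meant for large indices, with constants independent of the index.

The multipliers are bounded, because $x-z-\lambda a\in\K$ and $a$ is indefinite. We may thus assume that $\lambda\to\bar\lambda$. Replacing $(z,\bar z,\lambda)$ by $(z+\bar\lambda a,\bar z+\bar\lambda a,\lambda-\bar\lambda)$ changes none of $t,w,x,\bar x,T,R$. After passing to a subsequence and possibly changing the sign of $a$, we therefore have $0\le\lambda\to0$. Then $w\to\bar z$ and $\bar x=\Pi_\K(\bar z)$. Define
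\[
\bar s:=\bar x-\bar z\in\K,\qquad q:=\bar s-\lambda a,\qquad\delta:=t+\lambda .
\]
Since $\Pi_\C$ and $\Id-\Pi_\C$ are nonexpansive,
\begin{equation}\label{close}
\|x-\bar x\|\le t,\qquad\|s-q\|\le t,\qquad\|s-\bar s\|+\|w-\bar z\|\lesssim\delta .
\end{equation}

Write $w=\sum_iw_ic_i$ with decreasing eigenvalues, so that $x=\sum_ix_ic_i$ and $s=\sum_is_ic_i$. Components always refer to this frame. Let $I_+$, $I_0$ and $I_-$ be the sets of indices for which the limit of $w_i$ is positive, zero and negative, and let $I:=I_0\cup I_-$. By \eqref{close}, $x_i\le t$ for $i\in I$ and $|w_i|\lesssim\delta$ for $i\in I_0$. Moreover,
\begin{equation}\label{qsmall}
[q]_i\le s_i+t\quad\text{for all }i,\qquad\|q_{ij}\|\le t\quad\text{for }i\ne j .
\end{equation}
By \eqref{omega}, $\omega_{ij}\gtrsim x_i$ for all $i,j$, and $\omega_{ij}\gtrsim x_i/\delta$ for $i,j\in I_0$. With $\alpha_i^2:=\sum_{j\in I_0}\|a_{ij}\|^2$, this gives
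\begin{equation}\label{betalow}
x_i[a]_i^2\lesssim\beta^2\quad\text{for all }i,\qquad x_i\alpha_i^2\lesssim\delta\beta^2\quad\text{for }i\in I_0 .
\end{equation}

\medskip
\noindent\textbf{Case 1:} $\ip{a^2}{\bar x}>0$. This is the nondegenerate case. By \eqref{betalow}, $\beta^2\gtrsim\ip{a^2}{x}\gtrsim1$. Theorem~\ref{thm:SS} gives
\[
r:=V\bar z-\bar x=x-\bar x-V(z-\bar z+\lambda a)=O(\delta^2).
\]
Pairing with $a$ yields $\lambda\beta^2\lesssim t+\delta^2$, and so $\delta\lesssim t$. Hence $R=r-\beta^{-2}\ip ar Va=O(t^2)$.

\medskip
\noindent\textbf{Case 2:} $\ip{a^2}{\bar x}=0$. Since $L_{\bar x}\succeq0$, we have $a\circ\bar x=0$, and therefore $q\circ\bar x=0$. We proceed in six steps.

\medskip
\noindent\textbf{Step 1: Removing the large positive eigenvalues.}
Let $F:=\ip{a}{x_I}=\sum_{i\in I_0}x_i\ip a{c_i}$. We show that
\begin{equation}\label{step1}
\|R\|\lesssim\|Tq_I\|+|F|/\beta+t^2 .
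\end{equation}
The element $a\circ x=a\circ(x-\bar x)=O(t)$ has components $\frac12(x_i+x_j)a_{ij}$. Together with \eqref{betalow}, this gives $[a]_i\lesssim\min\{t,\beta\}$ for $i\in I_+$. Also $F=-\ip{a_{I_+}}{x}$, because $\ip ax=0$. By Lemma~\ref{lem:CS}(3),
\begin{equation}\label{aplus}
\|a-a_I\|\lesssim\min\{t,\beta\},\qquad |F|\lesssim\|a_{I_+}\|\lesssim\min\{t,\beta\}^2 .
\end{equation}

Now let $r:=V(\bar x-q)-\bar x$. As $\bar z=\bar x-q-\lambda a$, $Ta=0$ and $\ip a{\bar x}=0$, we have
\begin{equation}\label{Rr}
R=r-\beta^{-2}\ip ar\,Va .
\end{equation}
By \eqref{omega}, $L_{x+s}V=L_x$. Using $x\circ s=\bar x\circ q=0$, we find
\[
L_{x+s}r=-x\circ q-s\circ\bar x=(x-\bar x)\circ(s-q)=O(t^2),
\]
so $r-r_I=O(t^2)$. For $i\in I$ we have $[\bar x]_i\le x_i+t\le2t$, so $\bar x_I=O(t^2)$ by Lemma~\ref{lem:CS}(3). Since $r_I=V\bar x_I-Vq_I-\bar x_I$, it follows from \eqref{Tprop} and \eqref{aplus} that
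\[
r=-Vq_I+O(t^2),\qquad\ip ar=-\ip a{Vq_I}-\ip a{\bar x_I}+O(t^2\beta).
\]
Put $d:=\sum_{i\in I_+}c_i-\sum_{i\in I}c_i$. Then $0=\ip{a\circ\bar x}{d}=\ip a{L_d\bar x}=\ip a{\bar x_{I_+}-\bar x_I}$. Therefore, by \eqref{aplus},
\[
\ip a{\bar x_I}=\ip{a_{I_+}}{\bar x}=-F+O(t\|a_{I_+}\|)=-F+O(t^2\beta).
\]
Substitution in \eqref{Rr} gives $R=-Tq_I-\beta^{-2}F\,Va+O(t^2)$, which proves \eqref{step1}.

\medskip
\noindent\textbf{Step 2: The position of $a$ relative to $\bar z$.}
Let $e_0$ be the support of $\bar s$, and let $\bar e$ be $e$ minus the support of $\bar z$. Let $b$ be the component of $a$ in $\Z(\bar e,\bar e)$, let $e_1$ be the support of $b$, and put $e_2:=\bar e-e_1$. Since $a\in\Ker(L_{\bar x})=\Z(e_0+\bar e,e_0+\bar e)$, we can write
\[
a=b+b_0+b_1+b_2,\qquad b\in\Z(e_1,e_1),\qquad b_k\in\Z(e_0,e_k).
\]
These elements do not vary along the sequence. The multiplication rules give
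\begin{gather}
a=b+2e_0\circ a-b_0,\qquad\bar s+q=2e_0\circ q+\lambda(b_0-b),\label{id1}\\
b^2=b\circ a-b\circ b_1,\qquad\lambda\,b\circ a=-b\circ q,\qquad b\circ b_1\in\Z(e_0,e_1).\label{id2}
\end{gather}
For every primitive idempotent $y$, Lemma~\ref{lem:CS} and \eqref{id2} yield
\begin{equation}\label{basic}
[e_0]_y\lesssim[\bar s]_y\le[q]_y+\lambda[a]_y,\qquad[b]_y^2\lesssim|\ip{b\circ a}{y}|+[e_0]_y[b]_y .
\end{equation}

The component of $q$ in $\Z(e_0,e_2)$ is $-\lambda b_2$, and $\ip q{e_2}=0$. By \eqref{close} and Lemma~\ref{lem:CS}(2) applied to $s$,
\[
\lambda\|b_2\|\le t+2\ip{e_0}{s}^{1/2}\ip{e_2}{s}^{1/2}\lesssim t^{1/2}.
\]
Since $b_2$ is fixed, we conclude that
\begin{equation}\label{dichotomy}
b_2=0\qquad\text{or}\qquad\lambda\lesssim t^{1/2}.
\end{equation}

Suppose that $\lambda>0$, and put $m_y:=[e_0]_y+[b]_y$ and $\tau_y:=t+[q]_y$. By \eqref{id2} and \eqref{basic}, $[b]_y\lesssim[q]_y/\lambda+[e_0]_y$. Since $a-b_2\in\Z(e_0+e_1,e_0+e_1)$, we also have $[a]_y\lesssim\|b_2\|+m_y$. Hence
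\[
m_y\lesssim[q]_y/\lambda+\lambda\|b_2\|+\lambda m_y .
\]
The last term can be absorbed, and $\lambda\|b_2\|\lesssim t/\lambda$ by \eqref{dichotomy}. Thus $m_y\lesssim\tau_y/\lambda$. Using \eqref{id1} and Lemma~\ref{lem:CS}, we obtain, uniformly in $y$,
\begin{align}
|\ip{\bar s+q}{y}|&\lesssim m_y[q]_y+\lambda m_y^2\lesssim\tau_y^2/\lambda,\label{key1}\\
\lambda|\ip ay|&\lesssim\lambda m_y^2\lesssim\tau_y^2/\lambda\qquad\text{if }b_2=0.\label{key2}
\end{align}

\medskip
\noindent\textbf{Step 3: The estimate $|F|\lesssim t^{5/4}\beta$.}
The element $b\circ(x+s)=b\circ(x+s-\bar x-\bar s)=O(\delta)$ has components $\frac12(|w_j|+|w_k|)b_{jk}$. Hence $[b]_j\lesssim\delta$ for $j\notin I_0$, and Lemma~\ref{lem:CS}(3) gives $\|b_{ij}\|\lesssim\delta[b]_i$ for such $j$. Consequently,
\[
|\ip{b\circ a}{c_i}|\le\sum_j\|b_{ij}\|\|a_{ij}\|\lesssim[b]_i\bigl(\alpha_i+\delta[a]_i\bigr).
\]
Let $i\in I_0$ with $x_i>0$. Then $s_i=0$ and $[q]_i\le t$, so \eqref{basic} gives
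\[
[e_0]_i\lesssim t+\delta[a]_i,\qquad[b]_i\lesssim\alpha_i+\delta[a]_i+t .
\]
By the first identity in \eqref{id1},
\[
|\ip a{c_i}|\lesssim[b]_i^2+[e_0]_i[a]_i+[e_0]_i^2\lesssim\alpha_i^2+\delta[a]_i^2+t[a]_i+t^2 .
\]
Multiplying by $x_i\le t$, summing, and using \eqref{betalow}, we get $|F|\lesssim\delta\beta^2+t^{3/2}\beta+t^3$. If $\beta\ge t^{3/2}$, the last term is at most $t^{3/2}\beta$. If $\beta<t^{3/2}$, then $|F|\lesssim\beta^2\le t^{3/2}\beta$ by \eqref{aplus}. In either case
\begin{equation}\label{F}
|F|\lesssim\delta\beta^2+t^{3/2}\beta .
\end{equation}

We also have $\delta|F|\lesssim t^{5/2}$. If $b_2\ne0$ or $\lambda\le t^{1/2}$, this follows from \eqref{aplus} and \eqref{dichotomy}. Otherwise \eqref{key2}, applied to the $c_i$ with $i\in I_0$ and $x_i>0$, gives $\delta|F|\lesssim t^3/\lambda\le t^{5/2}$. Multiplying \eqref{F} by $|F|$ now yields $F^2\lesssim t^{5/2}\beta^2+t^{3/2}\beta|F|$, that is, $|F|\lesssim t^{5/4}\beta$. Thus \eqref{step1} becomes
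\begin{equation}\label{step3}
\|R\|\lesssim\|Tq_I\|+t^{5/4}.
\end{equation}

\medskip
\noindent\textbf{Step 4: A spectral gap.}
In this step let $\lambda>t^{3/4}$, so that $\delta\le2\lambda$. Put $J:=\{j\in I:s_j\le2t\}\subset I_0$. For $j\in I\setminus J$ we have $x_j=0$ and $\tau_{c_j}\le2s_j$. By \eqref{close} and \eqref{key1},
\[
\tfrac12s_j\le\ip q{c_j}\le\ip{\bar s+q}{c_j}\lesssim s_j^2/\lambda .
\]
Hence $s_j\gtrsim\lambda$, and
\begin{equation}\label{gap}
\omega_{ij}\le x_i/s_j\lesssim t/\lambda\quad(i\in J,\ j\in I\setminus J),\qquad\omega_{ij}=0\quad(i,j\in I\setminus J).
\end{equation}
Every primitive idempotent $y\in\Z_J$ satisfies $[s]_y\le2t$, so $\tau_y\le4t$. For any $u\in\Z$, the eigenvalues of $u_J$ in the algebra $\Z_J$ have the form $\ip uy$ with such $y$. Therefore \eqref{key1} and \eqref{key2} imply
\begin{equation}\label{keyJ}
\|(\bar s+q)_J\|\lesssim t^2/\lambda\le t^{5/4},\qquad\text{and}\qquad\lambda\|a_J\|\lesssim t^{5/4}\quad\text{if }b_2=0 .
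\end{equation}

\medskip
\noindent\textbf{Step 5: A bound that increases with $\lambda$.}
We show that, whatever the size of $\lambda$,
\begin{equation}\label{first}
\|R\|\lesssim t^{5/4}+\lambda^2 .
\end{equation}
We have $\omega_{ij}\lesssim t$ for $i\in I_0$ and $j\in I_-$, and $\omega_{ij}=0$ for $i,j\in I_-$. By \eqref{qsmall} and \eqref{aplus},
\[
\|q_I-q_{I_0}\|_V\lesssim t^{3/2},\qquad\|a-a_{I_0}\|_V\lesssim t^{1/2}.
\]
For $i\in I_0$ we have $[\bar s]_i\le s_i+\|s-\bar s\|\lesssim\delta$, so $\|\bar s_{I_0}\|\lesssim\delta^2$ by Lemma~\ref{lem:CS}(3). Since $q=\bar s-\lambda a$,
\[
\|Tq_I\|\lesssim t^{3/2}+\delta^2+\lambda\|Ta_{I_0}\| .
\]
If $\lambda\le t^{3/4}$, then $\lambda\|Ta_{I_0}\|=\lambda\|T(a-a_{I_0})\|\lesssim\lambda t^{1/2}\le t^{5/4}$, and \eqref{first} follows from \eqref{step3}.

Let $\lambda>t^{3/4}$. Since $0\le\ip{Va}{a_{I_0}}\le\beta^2$, formula \eqref{T} gives $\|Ta_{I_0}\|\le2\|Va\|$. The components of $Va$ with an index outside $I_0$ are $O(t)$, by \eqref{aplus} and the above bounds on $\omega_{ij}$. Those with both indices in $I_0\setminus J$ vanish. For the remaining ones, \eqref{qsmall}, \eqref{gap} and \eqref{keyJ} give
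\begin{align*}
\lambda\|a_J\|&=\|2\bar s_J-(\bar s+q)_J\|\lesssim\lambda^2+t^{5/4},\\
\lambda\,\omega_{ij}\|a_{ij}\|&=\omega_{ij}\|\bar s_{ij}-q_{ij}\|\lesssim(t/\lambda)(\lambda^2+t)\qquad(i\in J,\ j\in I_0\setminus J).
\end{align*}
Thus $\lambda\|Va\|\lesssim\lambda^2+t^{5/4}$, and \eqref{first} follows again.

\medskip
\noindent\textbf{Step 6: A bound that decreases with $\lambda$.}
We show that, for $\lambda>t^{3/4}$,
\begin{equation}\label{second}
\|R\|\lesssim t^{5/4}+\rho,\qquad\text{where }\rho:=(t^3/\lambda)^{1/2}.
\end{equation}
By \eqref{qsmall} and \eqref{gap}, $\|q_I-q_J\|_V\lesssim\rho$. Since $2q_J=(\bar s+q)_J-\lambda a_J$, we obtain from \eqref{keyJ}
\[
\|Tq_I\|\lesssim\rho+t^{5/4}+\lambda\|Ta_J\| .
\]
If $b_2=0$, the last term is $O(t^{5/4})$ by \eqref{keyJ}. Otherwise $\lambda\lesssim t^{1/2}$. Using $Ta=0$ and $\lambda a=\bar s-q$, we then write
\[
\lambda\|Ta_J\|\le\lambda\|a-a_I\|+\|q_I-q_J\|_V+\|\bar s_I-\bar s_J\|_V\lesssim t^{3/2}+\rho+\|\bar s_I-\bar s_J\|_V .
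\]
For $j\in I\setminus J$ we have $\ip{\bar s}{c_j}\lesssim s_j+\delta\lesssim s_j$. By \eqref{gap} and Lemma~\ref{lem:CS}(2) applied to $\bar s$,
\[
\|\bar s_I-\bar s_J\|_V^2\le4\sum_{i\in J,\ j\in I\setminus J}\frac{x_i}{s_j}\ip{\bar s}{c_i}\ip{\bar s}{c_j}\lesssim\ip{\bar s}{x_J}.
\]
Finally, $x_J=x_I=O(t)$, so \eqref{aplus} and \eqref{keyJ} give
\[
2\ip{\bar s}{x_J}=\ip{(\bar s+q)_J}{x_J}+\lambda F\lesssim t^3/\lambda+\lambda t^2\lesssim\rho^2+t^{5/2}.
\]
In view of \eqref{step3}, this proves \eqref{second}.

\medskip
Using \eqref{first} when $\lambda\le t^{3/5}$ and \eqref{second} when $\lambda>t^{3/5}$, we conclude that $\|R\|\lesssim t^{6/5}$.

It remains to improve Case 2 when $a$ is invertible. Then $a^2\in\inte(\K)$, so $\bar x=0$ and $[a]_i\gtrsim1$ for all $i$. If $x=0$, then $V=0$ and $R=0$. If $\lambda\le t^{3/4}$, then \eqref{first} gives $\|R\|\lesssim t^{5/4}$. Otherwise, since $\ip ax=0$, there is an index $i$ with $x_i>0$ and $\ip a{c_i}\le0$. For this index, $[q]_i\le t$ and $[\bar s]_i\ge\lambda[a]_i-t\gtrsim\lambda$. By \eqref{key1},
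\[
\lambda^2\lesssim[\bar s]_i^2\lesssim2\ip{\bar s}{c_i}\le\ip{\bar s+q}{c_i}\lesssim t^2/\lambda .
\]
Hence $\lambda^2\lesssim t^{4/3}$, and \eqref{first} again gives $\|R\|\lesssim t^{5/4}$.
\end{proof}

\subsection{Sharpness of the exponents}

\begin{proposition}[The orders $1/5$ and $1/4$ are attained]\label{prop:sharp}
There are mappings $M$ with $\Ker(M)=\R a$ and $a$ indefinite such that:
\begin{enumerate}
\item $\K=\sym^2_+\times\sym^2_+\simeq\LL^3\times\LL^3$, and $\Pi_{M\K}$ is not $p$-order semi-smooth for any $p>1/5$;
\item $\K=\sym^2_+\times\sym^3_+$, $a$ is invertible, and $\Pi_{M\K}$ is not $p$-order semi-smooth for any $p>1/4$.
\end{enumerate}
The same statements hold with $\K=\sym^4_+$ and $\K=\sym^5_+$, respectively.
\end{proposition}

\begin{proof}
We specify $\bar z$, $h$ and $a$ by displaying $w=\bar z+th+\lambda a$, and we let $M$ be the orthogonal projection onto $a^\perp$. The matrices are block diagonal, so the computation is the same in the product and in the full matrix space. Every block has the form
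\[
\begin{pmatrix}\eta&v^T\\v&-\diag(d)\end{pmatrix},\qquad\eta\ge0,\quad v\ne0,\quad d_j>0 .
\]
Such a matrix has exactly one positive eigenvalue $\mu$, which solves $\mu=\eta+\sum_jv_j^2/(\mu+d_j)$. An eigenvector is $\xi=(1,(v_j/(\mu+d_j))_j)$, and the projection of the block is $\mu\xi\xi^T/\|\xi\|^2$. The asymptotics below hold as $t\downarrow0$, entrywise and uniformly for $\theta\in[\frac12,1]$.

\medskip
\noindent\textbf{(i)} Let
\[
w=\begin{pmatrix}0&\lambda\\\lambda&-1\end{pmatrix}\oplus\begin{pmatrix}t&t\\t&-\lambda\end{pmatrix},\qquad\lambda=\theta t^{3/5}.
\]
In the first block $\mu\sim\lambda^2$ and $\xi\sim(1,\lambda)$. In the second, $\mu\sim t$ and $\xi\sim(1,t/\lambda)$. Therefore
\[
\ip a{\Pi_\K(w)}=t^{9/5}\bigl(2\theta^3-\theta^{-2}+o(1)\bigr).
\]
For small $t$ this expression changes sign on $[\frac12,1]$, so \eqref{multiplier} holds for some $\theta$ in that interval. The first diagonal entry of $\Pi_\C(\bar z+th)$ is then $\asymp t^{6/5}$. By Lemma~\ref{lem:tests}(1) and Proposition~\ref{prop:slice}, no order $p>1/5$ is possible.

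\medskip
\noindent\textbf{(ii)} Let
\[
w=\begin{pmatrix}t&\lambda\\\lambda&-1\end{pmatrix}\oplus\begin{pmatrix}0&t&\lambda\\t&-\lambda&0\\\lambda&0&-1\end{pmatrix},\qquad\lambda=\theta t^{3/4}.
\]
Here $a^2$ is the identity. In the first block $\mu\sim t$ and $\xi\sim(1,\lambda)$. In the second, $\mu\sim t^2/\lambda$ and $\xi\sim(1,t/\lambda,\lambda)$. Therefore
\[
\ip a{\Pi_\K(w)}=t^{7/4}\bigl(2\theta-\theta^{-3}+o(1)\bigr),
\]
which again vanishes for some $\theta\in[\frac12,1]$. The first diagonal entry of the second block of $\Pi_\C(\bar z+th)$ is $\asymp t^{5/4}$, and we conclude as before.
\end{proof}

These examples also locate the gap in the proof of \cite[Thm.~2.11]{ABH}. That argument needs the point at which $\Pi_\K$ is evaluated to move by $O(t)$, whereas in (i) it moves by a multiple of $t^{3/5}$.

\begin{remark}
Chen, Ma and Sun ask in \cite[Question~1]{CMS} whether the projection onto every homogeneous cone is strongly semi-smooth. The same computation shows that it is not. The cone $\C=\{X\in\sym^3_+:X_{12}=0\}$ is homogeneous, since its interior is the orbit of the identity under congruence by the invertible lower triangular matrices with zero $(2,1)$ entry. Take
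\[
w=\begin{pmatrix}-1&\lambda&t\\\lambda&0&-t\\t&-t&1\end{pmatrix},\qquad\lambda=\theta t^{2/3}.
\]
The positive eigenvalues are $\sim1$ and $\sim\lambda^2$, with eigenvectors $\sim(t/2,-t,1)$ and $\sim(\lambda,1,t)$. The $(1,2)$ entry of $\Pi_{\sym^3_+}(w)$ is thus $t^2(\theta^3-\frac12+o(1))$, and it vanishes for some $\theta\in[\frac12,1]$. The $(2,2)$ entry of $\Pi_\C(\bar z+th)$ is then $\asymp t^{4/3}$, which excludes every order $p>1/3$.
\end{remark}

\section{Mappings of Nullity Two}\label{sec:two}

With two linear equations the multipliers range over a planar region, and different branches of its boundary can touch to any prescribed order. We begin by constructing such branches.

Fix an integer $m\ge2$. For $\zeta\in\R^m$ and $|u|<1/m$, consider the convex function
\[
\varphi_\zeta(u):=\sum_{j=1}^m\frac{\zeta_j^2u^2}{1-ju}=\sum_{l\ge0}\Bigl(\sum_{j=1}^m j^l\zeta_j^2\Bigr)u^{l+2}.
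\]

\begin{lemma}[Branches with high-order contact]\label{lem:contact}
There are $\zeta^0,\zeta^1,\zeta^2\in\R^m$ with positive entries such that the functions $\varphi_k:=\varphi_{\zeta^k}$ satisfy
\begin{equation}\label{contact}
d_1:=\varphi_1-\varphi_0=u^m+O(u^{m+2}),\qquad d_2:=\varphi_2-\varphi_0=u^{m+1}+O(u^{m+2}).
\end{equation}
\end{lemma}

\begin{proof}
For $k=1,2$, condition \eqref{contact} is a linear system for the differences $(\zeta^k_j)^2-(\zeta^0_j)^2$. Its matrix $(j^l)_{0\le l<m,\,1\le j\le m}$ is an invertible Vandermonde matrix. Solve both systems and choose the entries of $\zeta^0$ large enough.
\end{proof}

The functions are analytic, so \eqref{contact} may be differentiated. Put $\Lambda:=\diag(1,\dots,m)$ and
\[
G_k(u,r):=\begin{pmatrix}r&u(\zeta^k)^T\\u\zeta^k&\Id-u\Lambda\end{pmatrix}\in\sym^{m+1}.
\]
For $|u|<1/m$, the Schur complement shows that $G_k(u,r)\succeq0$ if and only if $r\ge\varphi_k(u)$. The matrix $G_k(u,\varphi_k(u))$ has the null vector $\nu_k:=(1,-u(\Id-u\Lambda)^{-1}\zeta^k)$. Direct computation gives
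\begin{equation}\label{nullvec}
\nu_k^T(\partial_uG_k)\nu_k=-\varphi_k'(u),\qquad\nu_k^T(\partial_rG_k)\nu_k=1,\qquad\nu_k^TG_k(u,r)\nu_k=r-\varphi_k(u).
\end{equation}

\begin{theorem}[No uniform order for nullity two]\label{thm:null2}
Let $m\ge2$ and $\K=\sym^{3m+7}_+$. There is a linear mapping $M$ with $\dim\Ker(M)=2$ and $\Ker(M)\cap\K=\{0\}$ such that $\Pi_{M\K}$ is not $p$-order semi-smooth for any $p>1/m$.
\end{theorem}

\begin{proof}
Define $\bar S\in\K$ and $A_1,A_2$ by
\[
\bar S+uA_1+rA_2=G(u,r):=\bigoplus_{k=0}^2G_k(u,r)\oplus\diag(0,1+u)\oplus\diag(0,1-r).
\]
Let $M$ be the orthogonal projection onto $\Y:=\{A_1,A_2\}^\perp$. The matrix $uA_1+rA_2$ has both $r$ and $-r$, and both $u$ and $-u$, among its diagonal entries. Hence $\Ker(M)$ is a plane that meets $\K$ only at the origin. The dual of $M\K$ in $\Y$ is $\K\cap\Y$. We apply Lemma~\ref{lem:tests}(2) to $M\K$ at $\bar z:=M\bar S$.

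For small $u>0$ put $r:=\varphi_0(u)$ and
\[
E:=\begin{pmatrix}u^{2m}&u^m\\u^m&1\end{pmatrix},\qquad
S:=\bigoplus_{k=0}^2G_k(u,\varphi_k(u))\oplus(1+u)E\oplus(1-r)E\in\K .
\]
Then $S-G(u,r)=O(u^m)$ and $MG(u,r)=\bar z$. Thus $x:=MS$ satisfies $\|x-\bar z\|\lesssim u^m$.

The vector $\nu:=(-u^{-m},1)$ spans $\Ker(E)$. For $k=0,1,2$, let $X_k$ be the block diagonal matrix that has $\nu_k\nu_k^T$ in the position of $G_k$, zero in the other two large blocks, and $\varphi_k'(u)\nu\nu^T$ and $\nu\nu^T$ in the two small blocks. Since $\varphi_k'(u)>0$, we have $X_k\in\K$. Clearly $\ip{X_k}{S}=0$, and \eqref{nullvec} gives $\ip{X_k}{A_1}=\ip{X_k}{A_2}=0$. Therefore $X_k\in(M\K)^*\cap x^\perp$.

Let $\kappa:=d_2'(u)/d_1'(u)\sim\frac{m+1}{m}u$ and
\[
v:=(X_2-X_0)-\kappa(X_1-X_0).
\]
Both small blocks of $v$ vanish, so $\|v\|\lesssim1$. By \eqref{contact} and \eqref{nullvec},
\[
\ip{\bar z}{v}=\ip{G(u,r)}{v}=-d_2(u)+\kappa\,d_1(u)\sim\frac{u^{m+1}}{m}.
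\]
If $\Pi_{M\K}$ is $p$-order semi-smooth at $\bar z$, Lemma~\ref{lem:tests}(2) gives $u^{m+1}\lesssim u^{m(1+p)}$, that is, $p\le1/m$.
\end{proof}

\section{Mappings of Small Rank}\label{sec:rank}

We now bound the dimension of the slice instead of its codimension. In dimension three the decisive fact is that a curved piece of the boundary never has a flat point. The argument for it uses only that certain polynomials have real roots; for the curvature of hyperbolicity cones at smooth boundary points, see Renegar \cite{Ren}. We also need Rellich's theorem \cite{AKML}: if a monic polynomial has real analytic coefficients in one real parameter and only real roots, then its roots can be chosen real analytic.

\begin{theorem}[Strong semi-smoothness for rank at most three]\label{thm:rank3}
If $\K$ is a symmetric cone and $\rank(M)\le3$, then $\Pi_{\Kh}$ is strongly semi-smooth.
\end{theorem}

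\begin{proof}
By Proposition~\ref{prop:slice} we consider $\C=\K\cap\Ker(M)^\perp$, and we use Lemma~\ref{lem:inv} freely. If $\dim\C\le2$, then $\C$ is linearly isomorphic to $\{0\}$, $\R_+$ or $\R^2_+$, and the claim holds. Let $\dim\C=3$. After replacing $\K$ by its smallest face containing $\C$ and applying an automorphism, we may assume that $e\in\C$. Complete $e$ to a basis $e,a_1,a_2$ of $\spa(\C)$. We may then identify $\C$ with
\[
\{(r,\xi_1,\xi_2)\in\R^3:r\ge\lambda_{\max}(\xi_1a_1+\xi_2a_2)\}.
\]
Each boundary ray lies above a point of the square $\|\xi\|_\infty=1$. The four sides are treated alike, so we describe the side $\xi=(1,\tau)$, $|\tau|\le1$. By Rellich's theorem, $[-1,1]$ splits into finitely many closed intervals, on each of which $\lambda_{\max}(a_1+\tau a_2)$ equals a real analytic root $r=\mu(\tau)$ of $\det(re-a_1-\tau a_2)$.

\medskip
\noindent\textbf{(i) On each closed interval, $\mu$ is affine or $\mu''>0$.}
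By convexity $\mu''\ge0$. Suppose that $\mu$ is not affine and $\mu''(\tau_0)=0$, and let $\ell$ be the tangent of $\mu$ at $\tau_0$. Then $\mu-\ell$ vanishes at $\tau_0$ to a finite order $k\ge3$. For small $\varepsilon>0$, the equation $\mu(\tau)-\ell(\tau)=\varepsilon$ has $k$ distinct complex solutions near $\tau_0$, of which at most two are real. They are roots of
\[
\det\bigl((\ell(\tau)+\varepsilon)e-a_1-\tau a_2\bigr)=\det\bigl(y+(\tau-\tau_0)v\bigr),
\]
where $y=(\mu(\tau_0)+\varepsilon)e-a_1-\tau_0a_2\in\inte(\K)$ and $v\in\Z$. Applying the quadratic representation of $y^{-1/2}$ shows that this polynomial equals $\det(y)\det(e+(\tau-\tau_0)\tilde v)$ for some $\tilde v\in\Z$. Hence all its roots are real, a contradiction.

\medskip
\noindent\textbf{(ii) Near each $\bar z\ne0$, $\Pi_\C$ is a selection of finitely many analytic mappings.}
Consider the points $z$ for which $\Pi_\C(z)$ equals $z$, equals $0$, lies on a ray above an endpoint of an interval, or lies above the interior of an interval where $\mu$ is affine. For these points $\Pi_\C(z)$ is the orthogonal projection of $z$ onto one of finitely many subspaces. For every other $z$ there is an interval with $\mu''>0$ such that
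\[
z=\Phi(\rho,\sigma,\tau):=\rho\,x(\tau)+\sigma\,n(\tau),\qquad\Pi_\C(z)=\rho\,x(\tau),\qquad\rho,\sigma\ge0,
\]
where $x:=(\mu,1,\tau)$ and $n:=(-1,\mu-\tau\mu',\mu')$ is the outer normal. We have
\[
\ip xn=\ip{x'}n=\ip x{n'}=0,\qquad\ip{x'}{n'}=\mu''>0,
\]
and each of the pairs $x,x'$ and $n,n'$ is linearly independent.

Suppose that $\Phi'$ is singular at a point with $\rho,\sigma\ge0$ and $\tau$ in the closed interval. Then $\gamma_1x+\rho x'=-(\gamma_2n+\sigma n')$ for some $\gamma_1,\gamma_2$. The inner product of the two sides is $-\rho\sigma\mu''\le0$, so both sides vanish and $\rho=\sigma=0$. Thus $\Phi$ is a local analytic diffeomorphism at every preimage of $\bar z$. It is also proper, because $\|\Phi\|^2\ge\rho^2+\sigma^2$. Hence all preimages of points near $\bar z$ are given by finitely many local inverses, which proves (ii).

\medskip
Let $P_1,\dots,P_N$ be the mappings in (ii). By continuity we may discard those with $P_k(\bar z)\ne\Pi_\C(\bar z)$. At almost every $z$ near $\bar z$ there is $k$ with $\Pi_\C(z)=P_k(z)$ and $\Pi_\C'(z)=P_k'(z)$. Taylor's formula and Lemma~\ref{lem:criteria} give order one at $\bar z$. At $\bar z=0$ the error \eqref{error} vanishes.
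\end{proof}

In dimension four, two boundary sheets can meet along an edge that is itself a cuspidal curve.

\begin{theorem}[No uniform order for rank four]\label{thm:rank4}
Let $m\ge2$ and $\K=\sym^{4m+2}_+$. There is a linear mapping $M$ with $\rank(M)=4$ and $\Ker(M)\cap\K=\{0\}$ such that $\Pi_{M\K}$ is not $p$-order semi-smooth for any $p>1/m$.
\end{theorem}

\begin{proof}
With the data of Lemma~\ref{lem:contact}, define $A(\rho,u,v,r):=B_{01}\oplus B_{20}$, where
\[
B_{kl}:=\begin{pmatrix}r&u(\zeta^k)^T&v(\zeta^l)^T\\u\zeta^k&\rho\Id-u\Lambda&0\\v\zeta^l&0&\rho\Id-v\Lambda\end{pmatrix}.
\]
The mapping $A:\R^4\to\sym^{4m+2}$ is injective and $A(1,0,0,1)=\Id$. Hence $M:=A^*$ has rank four and $\Ker(M)\cap\K=\{0\}$. Let $\C:=(M\K)^*=A^{-1}(\K)$ and $\bar z:=(1,0,0,0)\in\C$. For small $u$ and $v$, the point $(1,u,v,r)$ lies in $\C$ if and only if
\[
r\ge F_1(u,v):=\varphi_0(u)+\varphi_1(v)\qquad\text{and}\qquad r\ge F_2(u,v):=\varphi_2(u)+\varphi_0(v).
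\]
Note that $F_1-F_2=d_1(v)-d_2(u)$. By \eqref{contact}, for small $u>0$ this difference vanishes at some $v\sim u^{1+1/m}$. Put $x:=(1,u,v,F_1(u,v))\in\C$, so that $\|x-\bar z\|\asymp u$. With $F_k$ and its derivatives evaluated at $(u,v)$, let
\[
s_k:=\bigl(u\,\partial_uF_k+v\,\partial_vF_k-F_k,\ -\partial_uF_k,\ -\partial_vF_k,\ 1\bigr),\qquad k=1,2.
\]
Then $\ip{s_k}{x}=0$. Since $F_k$ is convex, $\ip{s_k}{\cdot}$ is nonnegative on $\C$ near $x$, and therefore on all of $\C$. Thus $s_1,s_2\in\C^*\cap x^\perp$, and
\[
s_1-s_2=\bigl(v\,d_1'(v)-u\,d_2'(u),\ d_2'(u),\ -d_1'(v),\ 0\bigr).
\]
Because $u^{m+1}\sim v^m$, the first entry is $\sim-v^m$, while $\|s_1-s_2\|\sim mv^{m-1}$. If $\Pi_\C$ is $p$-order semi-smooth at $\bar z$, Lemma~\ref{lem:tests}(2) gives $v\lesssim u^{1+p}$, that is, $p\le1/m$. Moreau's identity transfers the conclusion to $M\K$.
\end{proof}

\section{Consequences for the Semi-smooth Newton Method}\label{sec:newton}

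Assume that $M\K$ is closed and write $\Pi:=\Pi_{(M\K)^*}$. The conic projection equations of \cite{ABH} for problem \eqref{ncp} are $H(x,\lambda)=0$, where now $\lambda\in\Y$ and
\[
H(x,\lambda):=\begin{pmatrix}\nabla f(x)-(Dg(x))^*\Pi(\lambda)\\g(x)-\Pi(\lambda)+\lambda\end{pmatrix}.
\]
The Newton step from $\xi=(x,\lambda)$ is $\xi^+:=\xi-J_H(\xi)^{-1}H(\xi)$, with
\[
J_H(\xi):=\begin{pmatrix}\nabla^2f(x)-(D^2g(x))^*\Pi(\lambda)&-(Dg(x))^*V\\Dg(x)&\Id-V\end{pmatrix},\qquad V\in\partial_C\Pi(\lambda).
\]
We call a zero $\bar\xi=(\bar x,\bar\lambda)$ of $H$ \emph{regular} if $J_H(\bar\xi)$ is nonsingular for every choice of $V$. The first implication below is the classical argument of \cite{QS}.

\begin{proposition}[Error of a Newton step]\label{prop:newton}
The projection $\Pi_{M\K}$ is $p$-order semi-smooth if and only if the following holds. For all $f$ and $g$ with locally Lipschitz second derivatives and every regular zero $\bar\xi$ of $H$,
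\begin{equation}\label{onestep}
\|\xi^+-\bar\xi\|\lesssim\|\xi-\bar\xi\|^{1+p}\qquad\text{as }\xi\to\bar\xi,\text{ uniformly in }V .
\end{equation}
\end{proposition}

\begin{proof}
Let $R:=\Pi(\lambda)-\Pi(\bar\lambda)-V(\lambda-\bar\lambda)$. Taylor expansion of $\nabla f$, $g$ and $Dg$ gives
\begin{equation}\label{newtonerr}
J_H(\xi)(\xi^+-\bar\xi)=\bigl((Dg(x))^*R,\ R\bigr)+O(\|\xi-\bar\xi\|^2).
\end{equation}
Near a regular zero, $J_H$ and its inverse are bounded, by upper semicontinuity of $\partial_C\Pi$. Hence $p$-order semi-smoothness implies \eqref{onestep}.

Conversely, given $\bar\lambda$, put $\bar x:=\Pi(\bar\lambda)-\bar\lambda$, $g:=\Id$ and $f(x):=\|x\|^2-\ip{2\bar x-\Pi(\bar\lambda)}{x}$. Then $H(\bar x,\bar\lambda)=0$. This zero is regular, since the Schur complement of the block $2\Id$ in $J_H$ is $\Id-V/2$. The remainder in \eqref{newtonerr} vanishes, so $\|\xi^+-\bar\xi\|\asymp\|R\|$. Applying \eqref{onestep} at $\xi=(\bar x,\lambda)$ shows that $\Pi$ is $p$-order semi-smooth at $\bar\lambda$.
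\end{proof}

Near a regular zero, the method with unit steps therefore converges quadratically if $\rank(M)\le3$. It converges with Q-order at least $6/5$ if $\Ker(M)$ is a line, and at least $5/4$ if that line contains an invertible element. The last two exponents cannot be improved in \eqref{onestep}. For nullity two or rank four, no exponent larger than one is valid in \eqref{onestep} for all cones. These sharpness statements concern a single step; we do not claim that a whole sequence of iterates follows the worst case.

\section{Concluding Remarks}\label{sec:conclusion}

We have determined the order of semi-smoothness of $\Pi_{M\K}$ that can be guaranteed from the nullity or the rank of $M$ alone. As the nullity goes from zero to one to two, this order drops from $1$ to $1/5$ to $0$. As the rank goes from three to four, it drops directly from $1$ to $0$. Equivalently, the projection onto a section of a symmetric cone by one hyperplane through the origin always has order $1/5$, while two hyperplanes suffice to destroy every uniform order.

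The examples in Theorems~\ref{thm:null2} and~\ref{thm:rank4} use semidefinite blocks of growing size. We do not know whether, for products of second-order cones, each fixed nullity guarantees a positive order independent of the number and the dimensions of the factors.

\end{document}
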